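\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\Rot}{\mathsf R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\bfseries The critical Sobolev exponent for the cost of magnetic control of a Vlasov-Poisson plasma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
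We consider the three dimensional Vlasov-Poisson system with a nonnegative $C^2_c$ initial datum, controlled by an external magnetic field. As in the model of Knopf, the field need not be divergence free. If its cost is measured in $L^2(0,T;H^{-s})$, the problem changes its nature at $s=1/4$. For $s>1/4$, every controlled evolution can be approximated, uniformly in time, by fields of arbitrarily small cost. A regularization term of this type therefore has no effect on the infimum of a tracking problem. For $0\le s<1/4$, the field-state operator turns weak into strong convergence, and the cost is bounded from below in terms of the deviation from the uncontrolled state. The threshold for continuity at the zero field is the same for divergence free fields. The case $s=1/4$ is left open.
\end{abstract}

\section{Introduction}

A collisionless plasma in an external magnetic field $B=B(t,x)$ is governed by
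\begin{equation}\label{VP}
\begin{cases}
\partial_tf+v\cdot\partial_xf+(E+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\mathring f,\\[1mm]
E=-\partial_x\psi_f,\qquad \psi_f=|x|^{-1}*\rho_f,\qquad \rho_f=\int f\dd v,
\end{cases}
\end{equation}
where $x,v\in\RR^3$. A final time $T>0$ and a nonnegative datum $\mathring f\in C^2_c(\RR^6)$, $\mathring f\neq0$, are fixed throughout. P.~Knopf \cite{K} showed that each field in
\[
\VV:=L^2\big(0,T;W^{2,\beta}\cap H^1(\RR^3;\RR^3)\big),\qquad 3<\beta<\infty,
\]
induces a unique strong solution $f_B$. On every ball of $\VV$ the field-state operator $B\mapsto f_B$ is Lipschitz continuous and weakly sequentially continuous. On this basis he studied the minimization of $\frac12\|f_B(T)-f_d\|_{L^2}^2+\frac\lambda2\|D_xB\|_{L^2}^2$ over such a ball.

Fields generated by finitely many coils were treated by P.~Knopf and J.~Weber \cite{KW1}; for recent numerical work see G.~Albi et al.\ \cite{ADFP}. O.~Glass and D.~Han-Kwan \cite{GH} studied controllability by a source term in a given external field. The stability estimates of A.~Rege \cite{R} and of I.~Ben-Porat et al.\ \cite{BGIJ} concern perturbations of the datum. As to perturbations of the field, the weakest norm that we have found in this literature is that of $L^1(0,T;L^2)$, used by P.~Knopf and J.~Weber \cite{KW2} in two and one-half dimensions.

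We ask how far the continuity results of \cite{K} can be pushed, and how weak the regularization term may be. We drop the bound in $\VV$ and measure a field $B\in\VV$ only by
\[
\|B\|_{-s}:=\|B\|_{L^2(0,T;H^{-s}(\RR^3))},\qquad s\ge0.
\]
The following will be proved, with states compared in $C([0,T];L^2(\RR^6))$.
\begin{itemize}
\item If $s>1/4$, then for \emph{any two} fields $H,H_0\in\VV$ there are $B_n\in\VV$ with $\|B_n-H_0\|_{-s}\to0$ and $f_{B_n}\to f_H$ (Theorem~\ref{FREE}). Taking $H_0=0$, whatever a field can do can be done approximately at no cost.
\item If $s<1/4$, weak convergence $B_n\rightharpoonup H$ in $L^2(0,T;H^{-s})$ of fields in $\VV$ implies $f_{B_n}\to f_H$. Moreover $\|B\|_{-s}\ge c\|f_B-f_0\|^2$, where $f_0$ is the uncontrolled state (Theorem~\ref{CONT}).
\item The infimum over $\VV$ of the tracking functional with regularization term $\frac\lambda2\|B\|_{-s}^2$ is independent of $\lambda$ if $s>1/4$. If $s<1/4$, it tends to the uncontrolled value as $\lambda\to\infty$ (Corollary~\ref{OCP}).
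\end{itemize}
No divergence constraint is imposed in \cite{K}, and the fields of Theorem~\ref{FREE} use this freedom. For divergence free fields we prove less, namely that continuity at the zero field fails for all $s>1/4$ (Proposition~\ref{SOL}). We do not decide the case $s=1/4$.

The difficulty in Theorem~\ref{FREE} is that a cheap field has almost zero local mean, and so has the force that it exerts on a smooth distribution. Our field consists of $N$ short pulses of spatial frequency about $N^2$. They act as a lattice of lenses which keeps a small fraction of the particles in phase with the field, and these particles are spun around many times. The lenses also stir all other particles. Those then feel the average of the field over the rest of phase space, and turn slowly and coherently in the opposite direction. The squared cost is $N^{1-4s}$ up to logarithms.

Displacing a beam by moving small stable regions through it is an idea from accelerator physics, due to K.~Symon and A.~Sessler \cite{SS}. The quadratic invariant that we use is that of E.~Courant and H.~Snyder \cite{CS}. The conclusion resembles the vanishing of geodesic distances for weak metrics on diffeomorphism groups, see P.~Michor and D.~Mumford \cite{MM} and R.~Jerrard and C.~Maor \cite{JM}.

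Theorem~\ref{CONT} rests on velocity averaging \cite{GLPS}. The $H^{1/4}$ estimate of R.~DiPerna and P.-L.~Lions \cite{DL} needs a force in $L^2$ and thus covers only $s=0$, while F.~Berthelin and S.~Junca \cite{BJ} treat smooth forces. We prove what is needed for $s>0$ by comparing neighbouring characteristics and integrating the oscillations of the force along them. This general strategy is that of N.~Champagnat and P.-E.~Jabin \cite{CJ} for forces in $H^{3/4}\cap L^\infty$.

\section{Notation and preliminaries}

We write $z=(x,v)$, and $Z=(X,V)$ for characteristics. $B_R(0)$ is an open ball, $\langle\cdot,\cdot\rangle$ is the integral of a product over $\RR^6$, and $\|\cdot\|_p$ is the $L^p$-norm. The first lemma is quoted from \cite[Thms.\,8, 13 and Cor.\,15]{K}, where the radius of the ball of admissible fields is arbitrary.

\begin{lemma}\label{KN}
For $B\in\VV$, problem \eqref{VP} has a unique strong solution $f_B\in W^{1,2}(0,T;C_b)\cap C([0,T];C^1_b)$, and $\|f_B(t)\|_p=\|\mathring f\|_p$ for $1\le p\le\infty$. On bounded subsets of $\VV$ the supports of $f_B(t)$ lie in a common ball and $B\mapsto f_B\in C([0,T];C_b)$ is Lipschitz continuous. If also $B\in C([0,T];C^2_b)$, then $f_B\in C^1([0,T]\times\RR^6)\cap C([0,T];C^2_b)$.
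\end{lemma}

The solution is transported by the characteristic flow, which preserves Lebesgue measure. As our fields are not bounded in $\VV$, we need some estimates that do not involve the field.

\begin{lemma}\label{IND}
\textnormal{(a)} $\|E(t)\|_2\le C$ with a constant depending only on $\mathring f$.

\textnormal{(b)} Let $t_*<T$. There are $R,C>0$ and $0<\Delta_0\le\frac12$, depending only on $f_B(t_*)$, such that for times in $[t_*,t_*+\Delta_0]\cap[0,T]$ we have $\supp f_B(t)\subset B_R(0)$, $|E|\le C$ and, along each characteristic in the support,
\[
|E(t,X(t))-E(t',X(t'))|\le C|t-t'|\log(1/|t-t'|).
\]
\end{lemma}

\begin{proof}
The magnetic force does no work. Hence $\frac12\int|v|^2f\dd z+\frac1{8\pi}\|E\|_2^2$ is conserved, which gives (a). For the same reason the largest speed $P$ in the support grows at most at the rate $\|E\|_\infty\le C\|\rho_f\|_1^{1/3}\|\rho_f\|_\infty^{2/3}\le CP^2$. This bounds the support, $\rho_f$ and $E$ for a short time.

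Relative positions change by at most $2R|t-t'|$ between $t$ and $t'$. The particles within distance $4R|t-t'|$ of $X(t)$ at time $t$ contribute at most $C|t-t'|$ to either field. The others contribute at most $C|t-t'|\int_{|y|>4R|t-t'|}|y|^{-3}\rho_f(t,X(t)+y)\dd y$ to the difference. This yields (b).
\end{proof}

\begin{lemma}\label{REL}
Let $H\in\VV$ and $g=f_H$. There are $C>0$ and a Lipschitz function $\varpi=\varpi(t,|v|)$ with values in $[0,1]$ such that, for every $B\in\VV$ and $f=f_B$, the quantity
\[
D(t):=\|f-g\|_2^2+\langle f,\varpi\rangle=2\|\mathring f\|_2^2+\langle f,\varpi-2g\rangle
\]
satisfies $D(0)=0$ and
\[
D'\le CD-2\big\langle f,(v\times(B-H))\cdot\partial_vg\big\rangle .
\]
\end{lemma}

\begin{proof}
Let $\supp g(t)\subset B_R(0)$ and $|\partial_x\psi_g|\le C_1$. Put $\varpi=\varpi_0(|v|-R-C_1t)$, where $\varpi_0$ is smooth, nondecreasing, zero on $]-\infty,0]$ and one on $[1,\infty[$. With $e=-\partial_x\psi_{f-g}$, the equations give
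\[
\tfrac{\mathrm d}{\mathrm dt}\langle f,g\rangle=\langle f-g,e\cdot\partial_vg\rangle+\langle f,(v\times(B-H))\cdot\partial_vg\rangle,\qquad
\tfrac{\mathrm d}{\mathrm dt}\langle f,\varpi\rangle\le\langle f-g,e\cdot\partial_v\varpi\rangle .
\]
Let $R_1=R+C_1T+1$, $\varrho=\int_{|v|\le R_1}|f-g|\dd v$ and $\varrho'=\int_{|v|>R_1}f\dd v$. The terms containing $e$ are bounded by
\[
C\int(\varrho+\varrho')\,(|x|^{-2}*\varrho)\dd x\le C\big(\|\varrho\|_2^2+\|\varrho\|_1^2+\|\varrho'\|_1\big),
\]
because $\varrho$ is bounded in $L^1\cap L^\infty$. Equality of the masses implies $\|f-g\|_1=2\int(g-f)_+\dd z\le C\|f-g\|_2$. Since $\|\varrho'\|_1\le\langle f,\varpi\rangle$, the right-hand side is at most $CD$.
\end{proof}

\section{Control at vanishing cost for $s>1/4$}

\subsection{A discrete model for a train of pulses}

Let $0<d<1/10$. The set $\{|\theta|\le d\}\subset\RR/\ZZ$ will be called the \textbf{aperture}. Choose $u_0,u_1,b\in C^\infty(\RR/\ZZ)$ of mean zero such that
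\begin{itemize}
\item $u_0(\theta)=\theta$ for $|\theta|\le4d$, and $b=1$ on the aperture;
\item $u_1=0$ on the aperture, and $u_1\ne0$ almost everywhere outside it.
\end{itemize}
For $c\in\RR$ and $\xi\in[-1,1]$ we define an area preserving map of $(\RR/\ZZ)^2$ by
\[
M_{c,\xi}(\theta,p)=(\theta+p',p'),\qquad p'=p-c\,(u_0+\xi u_1)(\theta).
\]
Along an orbit $p_n=\theta_n-\theta_{n-1}$. Inside the aperture the map is the linear recursion $\theta_{n+1}=(2-c)\theta_n-\theta_{n-1}$, which preserves $Q_c(\theta_n,\theta_{n-1})$, where
\[
Q_c(\theta,\theta'):=\theta^2+\theta'^2-(2-c)\theta\theta'=\big(c-\tfrac{c^2}4\big)\theta^2+\big(\theta'-(1-\tfrac c2)\theta\big)^2 .
\]
Put $\nu(c)=(c-c^2/4)_+^{1/2}\le1$. For $0<c<4$ let $\EE_c$ be the projection to the torus of the ellipse $\{Q_c(\theta,\theta-p)<d^2\nu(c)^2\}$. For other $c$ let $\EE_c=\emptyset$. This set lies over the aperture, is invariant under all $M_{c,\xi}$, and has area
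\[
m(c)=\pi d^2\nu(c).
\]

\begin{lemma}\label{ERG}
There is a sequence $(\xi_n)_{n\ge1}$ in $[-1,1]$ with the following property. Let $(\theta_1,p_1)=\zeta$, $(\theta_{n+1},p_{n+1})=M_{c,\xi_n}(\theta_n,p_n)$ and $S_q(c,\zeta)=\frac1q\sum_{n=1}^qb(\theta_n)$. Then, for almost all $(c,\zeta)$,
\[
\lim_{q\to\infty}(1-m(c))\big(1-S_q(c,\zeta)\big)=\one_{\{\zeta\notin\EE_c\}} .
\]
\end{lemma}

\begin{proof}
Take the $\xi_n$ independent and uniformly distributed. By Fubini's theorem it is enough to prove almost sure convergence for almost every fixed $c$. The random ergodic theorem \cite{Ka,RN} states that averages of an integrable function along compositions of i.i.d.\ measure preserving maps converge almost everywhere. The limit $\Phi$ depends only on the starting point, has the same integral, and is invariant under almost all of the maps. By continuity in $L^2$ it is invariant under every $M_{c,\xi}$. We have $\Phi=1$ on $\EE_c$ and $\int\Phi=0$, so it suffices to show that $\Phi$ is constant off $\EE_c$.

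$\Phi$ is invariant under the shears $M_{c,0}^{-1}M_{c,\xi}(\theta,p)=(\theta,p-c\xi u_1(\theta))$. If $c\ne0$, it is therefore a function of $\theta$ alone outside the aperture. As $(\theta,p)\mapsto(\theta,\theta+p')$ preserves measure, $\Phi(\theta)=\Phi(\theta')$ for almost all pairs outside the aperture. Thus $\Phi$ is almost everywhere constant off the set $\Sigma\supset\EE_c$ of points whose forward $M_{c,0}$-orbit stays in the aperture. We show that $|\Sigma|=m(c)$.

Let $0<c<4$ be such that the linear recursion has an irrational rotation number. On an orbit in $\Sigma$, take representatives $\theta_n\in[-d,d]$. For $n\ge2$, $\theta_{n+1}-(2-c)\theta_n+\theta_{n-1}$ is an integer of modulus at most $4d$, hence zero. The orbit is then dense in a level curve of $Q_c$, which must lie over the aperture. So $M_{c,0}\Sigma\subset\overline{\EE_c}$.

If $c\notin[0,4]$, the linear map has a real eigenvalue $\varrho$ with $|\varrho|>1$, whose eigenvector has nonzero $\theta$-component. Consider the segment in this direction, centred at $\zeta\in\Sigma$, of half-width $3d|\varrho|^{-n}$ in $\theta$. It is mapped affinely during $n$ steps and then has half-width $3d$. Hence at most a third of it belongs to $\Sigma$. By Lebesgue's density theorem on lines, $\Sigma$ is a null set.
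\end{proof}

\subsection{Rotation of the velocities by a pulsed field}

For $G\in\RR^3$ let $\Rot(G)$ be the time-one map of $\dot v=v\times G$. For a function $G=G(x,v)$ put $\Xi_G(x,v)=(x,\Rot(G(x,v))v)$. A \textbf{twist} is a function of the form
\[
G(x,v)=\alpha\,\one_U(x)\,\bar\nu(\Lambda|v\times e|)\,e,\qquad
\bar\nu(\varrho):=\frac1{2\pi}\int_0^{2\pi}\nu(\varrho\cos\vartheta)\dd\vartheta,
\]
where $\alpha,\Lambda>0$, $e$ is a unit vector and $U$ is an open cube. For a twist, $\Xi_G$ preserves measure and has the inverse $\Xi_{-G}$.

\begin{proposition}\label{TWIST}
Let $s>1/4$, $\varepsilon>0$ and $t_*<T$. Let $G$ be a twist, and let a field in $\VV$ be prescribed on $[0,t_*]$. Then there are $t^*<\min\{T,t_*+\varepsilon\}$ and a continuation by a field $B\in C_c^\infty(]t_*,t^*[\times\RR^3;\RR^3)$ with $\|B\|_{-s}\le\varepsilon$ whose state satisfies
\[
\|f(t)-f(t_*)\circ\Xi_{-\sigma(t)G}\|_1\le\varepsilon,\qquad t_*\le t\le t^*,
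\]
for some function $\sigma:[t_*,t^*]\to[0,1]$ with $\sigma(t^*)=1$.
\end{proposition}

\begin{proof}
We may assume $s\le1/2$ and $e=e_1$, and we write $\Rot_\vartheta=\Rot(\vartheta e_1)$. The parameters $d,\eta,q,N$ are chosen in this order. $C_0$ denotes constants depending only on $f(t_*)$ and $G$. The symbols $\OO(\cdot)$ and $o(1)$ refer to $N\to\infty$. They may depend on $d,\eta,q$, but are uniform in time and over the particles in $\supp f(t_*)$.

\medskip
\textit{Step 1 - The field and its cost:} Let $\EE_c^\eta$ be the part of $\EE_c$ where $Q_c\le(1-\eta)d^2\nu(c)^2$ if $\eta\le c\le4-\eta$, and the empty set otherwise. Put
\[
F(c,\zeta)=\big|1-(1-m(c))(1-S_q(c,\zeta))\big|\,\one_{\{\zeta\notin\EE_c^\eta\}} .
\]
By Lemma~\ref{ERG}, $F$ converges boundedly almost everywhere to the indicator of $\EE_c\setminus\EE_c^\eta$ as $q\to\infty$. With $R$ from Lemma~\ref{IND}(b), we fix $\eta$ and then $q$ so that
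\begin{equation}\label{FSMALL}
\int_{|c|\le\Lambda R}\int F(c,\zeta)\dd\zeta\dd c\le d^4 .
\end{equation}
For a large multiple $N$ of $q$ set
\begin{equation}\label{PAR}
\ell=\frac1{\log N},\quad w=\frac\ell N,\quad \tau=\ell w,\quad k=\frac1{w\tau},\quad h=\frac\ell k,\quad L=-\frac\alpha{\pi d^2},
\end{equation}
and $t_n=t_*+n\tau$, $t^*=t_{N+1}$. Then $h/\tau=\ell w$ and $t^*-t_*=\OO(\ell^2)$, so Lemma~\ref{IND}(b) applies on $[t_*,t^*]$.

Let $\chi\in C_c^\infty(]-1,1[)$ be even and nonnegative with integral one, and put
\[
\chi_n(t)=h^{-1}\chi\big((t-t_n)/h\big),\qquad \sigma(t)=\frac1N\sum_{n=1}^N\int_{t_*}^t\chi_n(t')\dd t'.
\]
Let $u^n=u_0+\xi_nu_1$ for $1\le n\le q$, continued $q$-periodically in $n$. Let $\gamma\in C_c^\infty(U)$ equal one at distance more than $d$ from $\partial U$. We define
\begin{equation}\label{FIELD}
B(t,x)=\gamma(x)\sum_{n=1}^N\chi_n(t)\Big[\frac LN\,b(kx_1)\,e_1-\Lambda w\,u^n(kx_1)\,\Rot_{L\sigma(t)}e_3\Big].
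\end{equation}
If $u$ is smooth and periodic with mean zero, $\gamma(x)u(kx_1)$ is $\OO(1)$ in $L^2$ and $\OO(k^{-1})$ in $H^{-1}$. It is thus $\OO(k^{-s})$ in $H^{-s}$, and
\begin{equation}\label{COST}
\|B\|_{-s}^2=\OO\big(Nh^{-1}N^{-2}k^{-2s}\big)=\OO\big(N^{1-4s}\ell^{-4}\big)\longrightarrow0 .
\end{equation}

\medskip
\textit{Step 2 - Reduction to the discrete model:} For large $N$, a particle starting outside $U$ meets no magnetic field, and $Z(t)=z+o(1)$. Apart from a set of measure $C_0d$, all other particles stay where $\gamma=1$. Consider one of them, starting from $(x,v)$ at time $t_*$. Its velocity in the rotating frame, $W=\Rot_{-L\sigma}V$, satisfies $W_1=V_1$ and
\begin{equation}\label{WEQ}
\dot W=\Rot_{-L\sigma}E+\sum_n\chi_n\Big[\frac LN\big(b(\theta)-1\big)W\times e_1-\Lambda w\,u^n(\theta)\,W\times e_3\Big],\qquad\theta:=kX_1 .
\end{equation}
The first and the last term have total impulse $\OO(\ell)$. Consequently
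\begin{equation}\label{ANGLE}
W(t)=\Rot_{\varphi(t)}v+\OO(\ell),\qquad \varphi(t):=\frac LN\sum_n\int_{t_*}^t\chi_n\,\big(b(\theta)-1\big)\dd t' .
\end{equation}
With $c(t)=\Lambda W_2(t)$, the first component of \eqref{WEQ} reads $\ddot\theta=kE_1-\tau^{-1}\sum_n\chi_n\,c\,u^n(\theta)$. Write $\theta_n=\theta(t_n)$ and $c_n=c(t_n)$. Integration against $(\tau-|t-t_n|)_+$ gives, for $1\le n\le N$,
\begin{equation}\label{REC}
\theta_{n+1}-2\theta_n+\theta_{n-1}=a_n-\int\chi_n\,c\,u^n(\theta)\dd t+\OO(w),
\end{equation}
where $a_n=k\int(\tau-|t-t_n|)_+E_1(t,X(t))\dd t$. Since $k\tau^2=\ell$, Lemma~\ref{IND}(b) shows that
\begin{equation}\label{TILT}
a_n=\OO(\ell),\qquad a_{n+1}-a_n=\OO\big(\ell\tau\log(1/\tau)\big)=\OO(w).
\end{equation}
During the $n$-th pulse $\theta=\theta_n+\OO(\ell)$, and $c$ varies by $\OO(1/N)$ per step. So the right-hand side of \eqref{REC} equals $-c_nu^n(\theta_n)+\OO(\ell)$.

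We group the pulses into blocks $jq+1,\dots,jq+q$, where $0\le j<N/q$. Let $\hat c_j$ and $\hat\zeta_j$ be the values of $c$ and of $(kX_1,V_1/w)$ modulo one at the time $t_{jq+1}-h$. For $n=jq+1$ we have $\hat\zeta_j=(\theta_n,\theta_n-\theta_{n-1})+\OO(\ell)$ modulo one. As $q$ is fixed, the particle follows the discrete model throughout the block, up to $\OO(\ell)$. The increment of $\varphi$ over the block is therefore
\begin{equation}\label{BLOCK}
-\frac{Lq}N\big(1-S_q(\hat c_j,\hat\zeta_j)+\OO(\ell)\big).
\end{equation}

\medskip
\textit{Step 3 - Trapped particles were trapped from the start:} We claim that, for large $N$,
\begin{equation}\label{TRAP}
\hat\zeta_j\in\EE^\eta_{\hat c_j}\ \text{ for some } j\quad\Longrightarrow\quad\operatorname{dist}(kx_1,\ZZ)\le d .
\end{equation}
Subtracting from $(\theta_n)$ an affine sequence of integers does not affect \eqref{REC}. We do this so that $\theta_{jq}$ and $\theta_{jq+1}$ are small.

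Suppose that $|\theta_n|,|\theta_{n-1}|\le(1-\eta/4)d$ and $c_n\ge\eta/2$. Then the particle is in the aperture during both pulses. There $b=1$, so by \eqref{WEQ} $c$ varies only by $\OO(w)$ on $[t_{n-1}-h,t_n+h]$. During the pulse $i\in\{n-1,n\}$, the function $\theta(t)$ differs from its tangent at $t_i$ by $\OO(h/\tau)$. Since $u^i$ is linear in the aperture and $\chi$ is even, \eqref{REC} becomes
\[
\theta_{i+1}-(2-c_i)\theta_i+\theta_{i-1}=a_i+\OO(w).
\]
Together with \eqref{TILT} and the invariance of $Q_c$, this shows that
\[
I_n:=Q_{c_n}\big(\theta_n-a_n/c_n,\ \theta_{n-1}-a_n/c_n\big)
\]
satisfies $I_{n-1}=I_n+\OO(w)$ if $n\ge2$.

We apply this by downward induction from $n=jq+1$. The accumulated changes of $c_n$ and $I_n$ are $\OO(Nw)=\OO(\ell)$. Hence $I_{n-1}\le(1-\eta)d^2\nu(c_{n-1})^2+\OO(\ell)$, which forces $|\theta_{n-2}|\le\sqrt{1-\eta}\,d+\OO(\ell)\le(1-\eta/4)d$. The induction thus reaches $\theta_0$, and \eqref{TRAP} follows.

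\medskip
\textit{Step 4 - Motion of the other particles:} At each time, $z\mapsto(X,W)$ preserves measure and maps the support into $B_R(0)$. Moreover $\hat\zeta_j$ is a function of $(X_1,W_1)$ with periods at most one, while $\hat c_j=\Lambda W_2$. So \eqref{FSMALL} gives $\int F(\hat c_j,\hat\zeta_j)\dd z\le C_0d^4$ for each $j$. By Markov's inequality,
\begin{equation}\label{MARKOV}
\frac{|L|q}N\sum_jF(\hat c_j,\hat\zeta_j)\le d
\end{equation}
outside a set of measure $C_0d$. We also discard the particles with $\operatorname{dist}(kx_1,\ZZ)\le d$, which have measure at most $C_0d$. By \eqref{TRAP}, the indicator in the definition of $F$ equals one for all remaining particles and all $j$.

For such a particle put $\mu(\vartheta)=m(\Lambda(\Rot_\vartheta v)_2)$. This function is $2\pi$-periodic and bounded by $\pi d^2$, and its mean is $\bar\mu=\pi d^2\bar\nu(\Lambda|v\times e_1|)$. By \eqref{ANGLE}, $\mu(\varphi(t))=m(\hat c_j)+o(1)$ during the $j$-th block. Multiply \eqref{BLOCK} by $1-m(\hat c_j)$ and sum over the blocks completed before time $t$. The total variation of $\varphi$ is $\OO(1)$, so \eqref{MARKOV} yields
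\[
\Big|\int_0^{\varphi(t)}(1-\mu(\vartheta))\dd\vartheta+L\sigma(t)\Big|\le d+o(1).
\]
Replacing $\mu$ by $\bar\mu$ changes the integral by at most $2\pi^2d^2$. The angle $\Theta=L\sigma+\varphi$ thus satisfies $|(1-\bar\mu)\Theta+\bar\mu L\sigma|\le C_0d$. By the choice of $L$,
\[
\big|\Theta(t)-\sigma(t)\,\alpha\,\bar\nu(\Lambda|v\times e_1|)\big|\le C_0d .
\]
Now $V=\Rot_\Theta v+\OO(\ell)$. Hence $|Z(t)-\Xi_{\sigma(t)G}(z)|\le C_0d$ for all $t$ and all $z\in\supp f(t_*)$ outside a set of measure $C_0d$. Enlarging this set, we may assume that $X(t)\in U$ if and only if $x\in U$. As the masses are equal,
\[
\|f(t)-f(t_*)\circ\Xi_{-\sigma G}\|_1=2\int_{\supp f(t_*)}\big(f(t_*,z)-f(t_*,\Xi_{-\sigma G}Z(t))\big)_+\dd z .
\]
The functions $f(t_*)\circ\Xi_{-\sigma G}$, $0\le\sigma\le1$, are uniformly equicontinuous on $\{x\in U\}$ and on $\{x\notin U\}$. So the right-hand side is at most $\varepsilon$ if $d$ is small and $N$ is large.
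\end{proof}

\subsection{Approximation of an arbitrary controlled evolution}

\begin{theorem}\label{FREE}
Let $s>1/4$ and $H,H_0\in\VV$. For every $\varepsilon>0$ there is $B\in\VV$ with
\[
\|B-H_0\|_{-s}\le\varepsilon\qquad\text{and}\qquad\|f_B-f_H\|_{C([0,T];L^2)}\le\varepsilon .
\]
If $H_0=0$, the field $B$ can be chosen smooth and compactly supported.
\end{theorem}

\begin{proof}
By density and Lemma~\ref{KN} we may assume that $H$ and $H_0$ are smooth and compactly supported. Let $G=H-H_0$ and $g=f_H$. Divide $[0,T]$ by points $t_j=j\Delta$ with $\Delta$ small. The field is constructed successively on the intervals $[t_j,t_{j+1}]$. We write $f=f_B$, and all constants are independent of $j$ and $\Delta$.

\medskip
\textit{Step 1 - Construction:} We have $\int_0^\infty\nu(c)\dd c/c=\pi$ and $\nu(c)\le\sqrt c\,\one_{\{c<4\}}$ for $c>0$. Hence the Riemann sums
\[
\frac2{\pi i}\sum_{|n|\le i^2}\bar\nu\big(\exp(n/i)\,\varrho\big)
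\]
are uniformly bounded and tend to $1$ as $i\to\infty$, for each $\varrho>0$. Approximating $G(t_j,\cdot)$ by functions that are constant on disjoint cubes, we see that $\Delta\,G(t_j,x)$ is an almost everywhere limit of finite sums of twists, bounded by $C\Delta$. In each sum, two twists either have disjoint cubes or have the same cube and the same vector $e$. So their maps $\Xi$ compose additively.

We apply Proposition~\ref{TWIST} to these twists one after another. This gives a field of norm at most $\Delta^2$ on an interval $[t_j,t_j']$ of length at most $\Delta^2$, such that
\begin{equation}\label{KICK}
\|f(t)-f(t_j)\circ\Xi_{G_t}^{-1}\|_1\le\Delta^2,\qquad t_j\le t\le t_j' .
\end{equation}
Here $\Xi_{G_t}$ preserves measure, $|G_t|\le C\Delta$, and $G_{t_j'}=\Delta\,G(t_j,\cdot)$. On $[t_j',t_{j+1}]$ we set $B=H_0$. Then $\|B-H_0\|_{-s}\le C\sqrt\Delta$.

\medskip
\textit{Step 2 - Convergence:} Let $D$ be as in Lemma~\ref{REL}. The function $\phi=(v\times G)\cdot\partial_vg$ lies in $C([0,T];C^1_b)$ and has compact support. Put $\Psi(t)=\langle f(t),\phi(t)\rangle$. Since $\varpi$ is invariant under rotations of $v$, \eqref{KICK} and Taylor's formula give $D\le D(t_j)+C\Delta$ on $[t_j,t_j']$ and
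\[
D(t_j')\le D(t_j)-2\Delta\,\Psi(t_j)+C\Delta^2 .
\]
On $[t_j',t_{j+1}]$, Lemma~\ref{REL} gives $D'\le CD+2\Psi$. In particular $D\le C(D(t_j)+\Delta)$ on $[t_j,t_{j+1}]$.

Next, $|\langle f(t)-f(t_j),\phi(t_j)\rangle|\le C\Delta$ on $[t_j,t_{j+1}]$. This follows from \eqref{KICK} up to time $t_j'$, and from \eqref{VP} and Lemma~\ref{IND}(a) afterwards. Thus $\Psi(t)=\Psi(t_j)+o(1)$ as $\Delta\to0$, uniformly in $j$, and the two terms containing $\Psi$ cancel to first order:
\[
D(t_{j+1})\le(1+C\Delta)D(t_j)+o(\Delta).
\]
As $D(0)=0$, we conclude that $\sup_tD(t)\to0$ for $\Delta\to0$.
\end{proof}

The first term in \eqref{FIELD} is not divergence free. The lenses alone, however, suffice to destroy continuity.

\begin{proposition}\label{SOL}
Let $s>1/4$. There are smooth, compactly supported, divergence free fields $B_N$ with $\|B_N\|_{-s}\to0$ and $\liminf_{N\to\infty}\|f_{B_N}-f_0\|_{C([0,T];L^2)}>0$.
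\end{proposition}

\begin{proof}
Since $\frac{\mathrm d}{\mathrm dt}\langle f_0,x\cdot v\rangle=\langle f_0,|v|^2+\frac12\psi_{f_0}\rangle>0$, there is $t_*<T$ for which $f_*=f_0(t_*)$ is not radial in $v$. In suitable coordinates, $(v\times e_3)\cdot\partial_vf_*\ne0$ and $v_2>0$ at some point $z_0$. Choose $\Lambda$ with $\Lambda v_2=2$ at $z_0$, and let $d=1/20$.

We use the parameters \eqref{PAR}, except that now $w=w_0/N$ with a small fixed $w_0>0$. Let $U_0$ be a periodic primitive of $u_0$, and let $\gamma\in C_c^\infty(\RR^3)$ equal one near the spatial support of $f_*$. Define
\[
B_N=-\Lambda w\sum_{n=1}^N\chi_n(t)\operatorname{curl}\Big(\frac{\gamma(x)}k\,U_0\big(k(x_1-Y(t))\big)e_2\Big),\qquad Y(t)=\frac{d\,(t-t_*)^2}{4k\tau^2}.
\]
As in \eqref{COST}, $\|B_N\|_{-s}\to0$. With $\theta=k(X_1-Y)$, $L=0$ and $u^n=u_0$, the relations \eqref{WEQ}, \eqref{REC} and \eqref{TILT} remain true, except that now $a_n=-d/2+\OO(\ell)$. For large $N$ their constants do not depend on $w_0$. Since $L=0$, $c$ always varies by $\OO(w)$ per step. Hence the computation of Step~3 above also works forward in time. It shows that $c_n$ and $I_n$ change by at most $Cw_0$ as long as $|\theta_n|\le0.9d$.

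Consider the particles close to $z_0$ for which $kx_1+d/4$ and $v_1/w$ are within $d/10$ of integers. Their measure is bounded from below as $N\to\infty$. They have $c_1$ close to $2$ and $I_1\le d^2/4$. If $w_0$ is small, induction gives $|\theta_n|\le0.9d$ for all $n\le N$, after subtracting an affine sequence of integers. So they follow the accelerated lattice:
\[
V_1(t^*)-v_1=\dot Y(t^*)+o(1)=\tfrac12dw_0+o(1).
\]
On the other hand, $Z(t^*)=(x,\Rot(\vartheta e_3)v)+o(1)$ with $|\vartheta|\le Cw_0$. Therefore $|\vartheta|\ge w_0/C$, and $|f_*(Z(t^*))-f_*(z)|\ge w_0/C$ by the choice of $z_0$. The claim follows, because $f_{B_N}(t^*,Z(t^*))=f_*(z)$ and $f_0(t^*)\to f_*$ uniformly.
\end{proof}

\section{Continuity of the field-state operator for $s<1/4$}

Let $0\le s<1/4$, and define $\delta>0$ and $\kappa$ by
\[
s=\tfrac14-7\delta,\qquad\kappa=\tfrac12-4\delta .
\]
Fix $M,R>0$ and $B\in\VV$ with $\|B\|_{-s}\le M$. Up to Proposition~\ref{AV}, constants $C$ depend only on $s,M,R,T$ and $\mathring f$.

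\subsection{Oscillatory integrals along characteristics}

We first localize. Multiply $(E,B)$ by a smooth cut-off in $x$ that equals one on $B_{R+1}(0)$ and is supported in $B_{R+2}(0)$. Regard the product $A$ as a function on a three dimensional torus $\TT$ of side $2R+6$. Choose $a\in C_c^\infty(B_{R+2}(0);\RR^{3\times6})$ with divergence free columns such that $a(v)(E,B)=E+v\times B$ for $|v|\le R+1$; this is done by cutting off vector potentials. In this subsection $Z(t,z)$ solves
\begin{equation}\label{LOC}
\dot X=V,\qquad\dot V=a(V)A(t,X),\qquad Z(0,z)=z\in\TT\times\RR^3 .
\end{equation}
We have $A\in L^2(0,T;W^{1,\infty})$, without a uniform bound. The flow preserves measure and the set $\Omega=\TT\times B_{R+3}(0)$.

For dyadic $k\ge2$ let $\GG_k$ consist of those $g\in L^2(]0,T[\times\TT)$ whose spatial frequencies have modulus in $[k/2,2k]$. For $\GG_1$ take $[0,2]$. We write $\|g\|_I$ for the norm of $L^2(I\times\TT)$ and omit $I$ if $I=[0,T]$. By Lemma~\ref{IND}(a), the Littlewood-Paley pieces $A_k\in\GG_k$ of $A$ satisfy $\|A_k\|\le Ck^s$.

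A \textbf{weight} is a measurable function $\phi(t,z)$ with $\|\phi(t)\|_{W^{1,\infty}}\le1$ that vanishes for $|v|\ge R+2$. Given a weight, put
\[
\II_Jg(z)=\int_Jg(t,X(t,z))\,\phi(t,Z(t,z))\dd t,\qquad
\Var_mg(z)=\sup\sum_{i=1}^m|\II_{J_i}g(z)| .
\]
The supremum is over non-overlapping intervals $J_1,\dots,J_m\subset[0,T]$. For $A_k$ this notation is used componentwise, with the entries of $a$ (constant multiples of weights) in place of $\phi$.

We need three elementary facts. First, preservation of measure gives
\begin{equation}\label{TRIV}
\int_\Omega\Big(\int_I|g(t,X)|\dd t\Big)^2\dd z\le C|I|\,\|g\|_I^2 .
\end{equation}
Second, let $P(t,\eta)=\int_{t_0}^tg(t',X+\eta)\phi(t',Z)\dd t'$. For every Lipschitz curve $\eta(\cdot)$,
\begin{equation}\label{IBP}
\int_{t_0}^tg(t',X+\eta(t'))\,\phi(t',Z)\dd t'=P(t,\eta(t))-\int_{t_0}^t\partial_\eta P(t',\eta(t'))\cdot\dot\eta(t')\dd t' .
\end{equation}
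This is the simplest instance of the averaged fields of R.~Catellier and M.~Gubinelli \cite{CG}. Third, by Sobolev's inequality,
\begin{equation}\label{SOB}
\sup_{|\eta|\le\varrho}|P(t,\eta)|\le C\sum_{|\alpha|\le4}\varrho^{|\alpha|-3}\int_{|\eta|\le\varrho}\big|\II_{[t_0,t]}\big[\partial_x^\alpha g(\cdot,\cdot+\eta)\big]\big|\dd\eta .
\end{equation}

Now fix $k\ge2$ and put $\mu=\lceil k^{\delta/7}\rceil$ and $r=\mu^2/k$. Divide $[0,T]$ repeatedly into $\mu$ equal parts until the length is less than $r$. This produces a tree of intervals with at most $C$ generations.

Let $I$ be an interval of the tree that is not a leaf, with left end $t_I$ and length $\tau\ge r$. Let $\omega=(y,u)$ be a random vector with density $r^{-6}\tau^3p_0(y/r,\tau u/r)$, where $p_0$ is a fixed smooth probability density supported in the unit ball of $\RR^6$. Thus $|y|\le r$ and $|u|\le r/\tau\le1$. Define $z^\omega$ by $Z(t_I,z^\omega)=Z(t_I,z)+\omega$. The map $z\mapsto z^\omega$ preserves measure. We call $z^\omega$ \textbf{parallel} to $z$ if
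\[
|V(t,z^\omega)-V(t,z)-u|\le\frac1{k\tau}\qquad\text{for all }t\in I .
\]
Leaves are \textbf{good} for every $z$. Any other $I$ is good for $z$ if, with probability at least $1/2$, $z^\omega$ is parallel to $z$ and all children of $I$ are good for $z^\omega$. Let $\Gamma_I\subset\TT\times\RR^3$ be the set of $z$ for which $I$ is good.

\begin{lemma}\label{GOOD}
For every interval $I$ of the tree, every $g\in\GG_k$ and every weight,
\[
\int_{\Gamma_I}|\II_Ig|^2\dd z\le Cr\|g\|_I^2 .
\]
\end{lemma}

\begin{proof}
For leaves this is \eqref{TRIV}. We use induction over the boundedly many generations. For $h\in\GG_k$ put $h^\omega(t,x)=h(t,x-y-(t-t_I)u)$. This is again in $\GG_k$ and has the same norms.

\medskip
\textit{Step 1 - Passing to a parallel characteristic:} Let $z\in\Gamma_I$ with $|v|<R+2$; otherwise $\II_Ig(z)=0$. Let $\omega$ be one of the shifts in the definition of goodness. Then $z^\omega$ belongs to $\Gamma':=\Omega\cap\bigcap_{I'}\Gamma_{I'}$, where $I'$ runs through the children of $I$. Moreover, on $I$,
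\[
X(t,z)=X(t,z^\omega)-y-(t-t_I)u+\eta(t),\qquad|\dot\eta|\le\frac1{k\tau},\quad|\eta|\le\frac1k .
\]
In $\II_Ig(z)$ we replace $\phi(t,Z(t,z))$ by $\phi(t,Z(t,z^\omega))$. The error is at most $C\frac r\tau\int_I|g(t,X(t,z))|\dd t$. By \eqref{TRIV}, its square has integral at most $Cr\|g\|_I^2$.

To what remains we apply \eqref{IBP} and \eqref{SOB} along $Z(\cdot,z^\omega)$, with $\varrho=1/k$. This bounds it by $C$ times an average of $|\II_Ih^\omega(z^\omega)|$ over the functions
\[
h=\one_{[t_I,t']}\,k^{-|\alpha|}\partial_x^\alpha g(\cdot,\cdot+\eta),\qquad t'\in I,\quad|\alpha|\le5,\quad|\eta|\le1/k .
\]
The averaging measure does not depend on $z$ or $\omega$. All these $h$ lie in $\GG_k$ and satisfy $\|h\|_I\le C\|g\|_I$. We square, integrate over the admitted shifts (which have probability at least $1/2$) and over $z$, and substitute $z'=z^\omega$. It then remains to prove
\begin{equation}\label{ORTH}
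\int_{\Gamma'}\mathbb E\,|\II_Ih^\omega(z')|^2\dd z'\le Cr\|h\|_I^2,\qquad h\in\GG_k .
\end{equation}

\medskip
\textit{Step 2 - Almost orthogonality:} Write $\II_I=\sum_{I'}\II_{I'}$ and expand the square. Equal or adjacent children contribute at most $3\sum_{I'}\mathbb E\int_{\Gamma_{I'}}|\II_{I'}h^\omega|^2\dd z'$, which is at most $Cr\|h\|_I^2$ by induction.

The other terms involve $\mathbb E\big[h^\omega(t,X(t,z'))\,h^\omega(t',X(t',z'))\big]$ with $|t-t'|\ge\tau/\mu$. The weights in them do not depend on $\omega$. The operator $(t-t')^{-1}\big((t'-t_I)\partial_y-\partial_u\big)$ acts as $\partial_x$ on the first factor and annihilates the second. On the density of $\omega$, each application costs a factor $C\mu/r=Ck/\mu$ in $L^1$. Write $h=\Delta_x^n\Delta_x^{-n}h$ in the first factor, with a fixed integer $n\ge7/\delta$, and integrate by parts $2n$ times. By preservation of measure, these terms contribute at most $C\mu^{-2n}\|h\|_I^2\le Ck^{-1}\|h\|_I^2$ altogether. This proves \eqref{ORTH}.
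\end{proof}

\begin{lemma}\label{VAR}
For all dyadic $k$, all $g\in\GG_k$, all weights and all integrable $m:\Omega\to\mathbb N_0$,
\begin{equation}\label{VEST}
\int_\Omega\Var_{m(z)}g(z)\dd z\le Ck^{\delta-1/2}\big(\|m\|_1+k^\kappa\big)^{1/2}\|g\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\NN$ be the best constant in \eqref{VEST} for frequencies $k\le k_*$. It is finite by \eqref{TRIV}, and we bound it independently of $k_*$. Since $A\in L^2(0,T;H^1)$, we may take $k_*$ so large that $\|A_j\|\le j^{-1/2}$ for $j>k_*$. Using \eqref{TRIV} for these $j$, we have for all dyadic $j$
\begin{equation}\label{AEST}
\int_\Omega\Var_mA_j\dd z\le C(1+\NN)\,j^{s+\delta-1/2}\big(\|m\|_1+j^\kappa\big)^{1/2}.
\end{equation}
These bounds are summable in $j$, because $s+\delta-\frac12+\frac\kappa2=-8\delta$. The case $k=1$ of \eqref{VEST} is trivial, so fix $2\le k\le k_*$ and its tree.

\medskip
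\textit{Step 1 - Most shifts are parallel:} Consider a generation of $n=T/\tau$ intervals that are not leaves. We claim that
\begin{equation}\label{COUNT}
\sum_I\mathbb E\,\big|\{z:\ z^\omega\text{ is not parallel to }z\}\big|\le C\mu^{10}(1+\NN)k^\kappa .
\end{equation}
If $z$ or $z^\omega$ lies outside $\Omega$, both move freely and are parallel. The left-hand side is thus at most $n|\Omega|$, and we may assume $n\ge k^\kappa$.

Write $(X',V')=Z(\cdot,z^\omega)$ and $\eta=X'-X$. If the pair is not parallel, there is a first time $t\in I$ with $|\dot\eta(t)-u|=1/(k\tau)$. Until then $|\dot\eta|\le2r/\tau$ and $|\eta|\le3r$. By \eqref{LOC}, $\dot\eta(t)-u$ equals
\begin{align*}
\sum_{j>k}\int_{t_I}^t\big[a(V')A_j(X')-a(V)A_j(X)\big]
&+\sum_{j\le k}\int_{t_I}^ta(V)\big[A_j(X+\eta)-A_j(X)\big]\\
&+\sum_{j\le k}\int_{t_I}^t\big[a(V')-a(V)\big]A_j(X').
\end{align*}
We integrate the moduli of the three sums over the non-parallel $z$ and add over $I$.
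\begin{itemize}
\item By \eqref{AEST}, the first gives at most $C(1+\NN)k^{s+\delta-1/2}n^{1/2}$.
\item By \eqref{IBP}, the $j$-th term of the second is at most $5r\sup_{t\in I,|\eta|\le3r}|\partial_\eta P|$, with $P$ formed from $A_j$ and $a$. By \eqref{SOB} and the definition of $\NN$ it gives at most $Crj(1+rj)^4\NN j^{s+\delta-1/2}n^{1/2}$. The sum over $j\le k$ is at most $C\mu^{10}\NN k^{s+\delta-1/2}n^{1/2}$.
\item By \eqref{TRIV}, the third gives at most $C\frac r\tau\sum_{j\le k}j^s\le C\frac r\tau k^\kappa$.
\end{itemize}
Markov's inequality multiplies these bounds by $k\tau=kT/n$. The left-hand side of \eqref{COUNT} is therefore at most
\[
C\mu^{10}(1+\NN)\big(k^{1/2+s+\delta}n^{-1/2}+k^\kappa\big).
\]
Since $n\ge k^\kappa$ and $\frac12+s+\delta-\frac\kappa2=\kappa$, this is \eqref{COUNT}.

The measure of the complement of $\Gamma_I$ is at most twice the term for $I$ in \eqref{COUNT}, plus twice the sum of the corresponding measures for the children. Let $n_*(z)$ be the number of intervals that are not good for $z$. Induction over the generations gives
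\[
\|n_*\|_1\le C\mu^{10}(1+\NN)k^\kappa .
\]

\medskip
\textit{Step 2 - Closing the estimate:} For $g\in\GG_k$ put
\[
S(z)^2=\sum_{I\text{ good for }z}|\II_Ig(z)|^2+\sum_{I\text{ leaf}}\Big(\int_I|g(t,X)|\dd t\Big)^2 .
\]
Lemma~\ref{GOOD} and \eqref{TRIV} yield $\int_\Omega S^2\dd z\le Cr\|g\|^2$.

Let $z$ and $J_1,\dots,J_m$ be given. Starting from $[0,T]$, subdivide an interval other than a leaf whenever it is not good for $z$ or has an end point of some $J_i$ in its interior. We arrive at a partition into at most $C\mu(1+m+n_*(z))$ pieces. Each piece is a leaf, or it is good and not cut by any $J_i$. Hence $\Var_mg\le C\mu^{1/2}(1+m+n_*)^{1/2}S$. By the Cauchy-Schwarz inequality,
\[
\int_\Omega\Var_mg\dd z\le C\mu^{13/2}(1+\NN)^{1/2}k^{-1/2}\big(\|m\|_1+k^\kappa\big)^{1/2}\|g\| .
\]
As $\mu^{13/2}\le Ck^\delta$, we obtain $\NN\le C(1+\NN)^{1/2}$, and so $\NN\le C$.
\end{proof}

\subsection{Velocity averages and continuity}

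\begin{proposition}\label{AV}
Let $0\le s<1/4$, $B\in\VV$ and $\|B\|_{-s}\le M$. If $\phi$ is measurable with $\|\phi(t)\|_{W^{1,\infty}}\le1$ and $\supp\phi(t)\subset B_R(0)\subset\RR^6$, then
\[
\Big\|\int f_B\,\phi\dd v\Big\|_{L^2(0,T;H^{1/4})}\le C .
\]
\end{proposition}

\begin{proof}
For $z\in\Omega$ let $J_1,\dots,J_{m(z)}$ be the successive intervals which begin when $|Z|\le R$ and end when $|Z|=R+1$ or $t=T$. On each of them $Z$ is a true characteristic, so $f_B(t,Z)$ is constant. On all but the last, $Z$ is displaced by at least one. Therefore $m$ is a bounded function and $m\le C+C\sum_j\Var_mA_j$. Lemma~\ref{VAR} gives $\|m\|_1\le C+C\|m\|_1^{1/2}$, hence $\|m\|_1\le C$.

Outside these intervals $\phi(t,Z)=0$. For $g\in\GG_k$ we thus obtain
\[
\Big|\int_0^T\!\!\int g\,f_B\,\phi\dd z\dd t\Big|\le\|\mathring f\|_\infty\int_\Omega\Var_mg\dd z\le Ck^{-1/4-\delta}\|g\| .
\]
The assertion follows by duality and summation over $k$.
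\end{proof}

\begin{theorem}\label{CONT}
Let $0\le s<1/4$ and $H\in\VV$.

\textnormal{(a)} If $(B_n)\subset\VV$ and $B_n\rightharpoonup H$ in $L^2(0,T;H^{-s})$, then $f_{B_n}\to f_H$ in $C([0,T];L^2)$.

\textnormal{(b)} If in addition $H\in C([0,T];C^2_b)$, there is $C=C(s,T,\mathring f,H)$ such that
\[
\|f_B-f_H\|_{C([0,T];L^2)}^2\le C\|B-H\|_{-s}\qquad\text{for all }B\in\VV .
\]
\end{theorem}

\begin{proof}
For a function $\varphi(t,z)$ put
\[
\mathcal L_B(\varphi)=\sup_{t\le T}\Big|\int_0^t\!\!\int(B-H)\cdot\Big(\int f_B\;v\times\partial_v\varphi\dd v\Big)\dd x\dd t'\Big| .
\]
Lemma~\ref{REL} and Gronwall's lemma give $\|f_B-f_H\|^2_{C([0,T];L^2)}\le C\mathcal L_B(f_H)$.

\textit{Item} (b): The estimate is trivial if $\|B-H\|_{-s}\ge1$. Otherwise we apply Proposition~\ref{AV} to the components of $v\times\partial_vf_H$, which are uniformly Lipschitz in $z$ by Lemma~\ref{KN}.

\textit{Item} (a): Fix a ball that contains a neighbourhood of the supports of all $f_H(t)$. Testing \eqref{VP} with a function $\varphi$ supported in this ball and using Lemma~\ref{IND}(a), we find
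\[
\mathcal L_B(\varphi)\le C\|\varphi\|_{H^1(]0,T[\times\RR^6)}
\]
with $C$ independent of $B$. As $f_H\in H^1(]0,T[\times\RR^6)$, it suffices to show $\mathcal L_{B_n}(\varphi)\to0$ for smooth $\varphi$.

The functions $\varrho_n=\int f_{B_n}\,v\times\partial_v\varphi\dd v$ are uniformly bounded and have a common compact support. By Proposition~\ref{AV} they are bounded in $L^2(0,T;H^{1/4})$. For $\gamma\in C_c^\infty(\RR^3)$, the derivative of $t\mapsto\int\varrho_n\gamma\dd x$ is bounded in $L^1(0,T)$. Indeed, by \eqref{VP} its magnetic part is the pairing of $B_n$ with velocity averages to which Proposition~\ref{AV} applies, and the other parts are bounded.

By Helly's theorem and a diagonal argument, any subsequence has a further subsequence along which $\varrho_n(t)\rightharpoonup\varrho(t)$ in $L^2$ for every $t$. Then $\varrho_n\to\varrho$ in $L^2(0,T;H^{-1})$ and, by interpolation, in $L^2(0,T;H^s)$. The set $\{\one_{[0,t]}\varrho:0\le t\le T\}$ is compact in the latter space. So the weak convergence of $B_n$ implies $\mathcal L_{B_n}(\varphi)\to0$.
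\end{proof}

\section{The tracking problem with a weak regularization term}

For $f_d\in L^2(\RR^6)$ and $\lambda\ge0$ consider
\[
J_\lambda(B)=\frac12\|f_B(T)-f_d\|_2^2+\frac\lambda2\|B\|_{-s}^2,\qquad B\in\VV .
\]

\begin{corollary}\label{OCP}
\textnormal{(a)} If $s>1/4$, then $\inf_\VV J_\lambda=\inf_\VV J_0$ for every $\lambda>0$. Moreover, no field $H\neq0$ minimizes $J_\lambda$, not even locally with respect to $\|\cdot\|_{-s}$.

\textnormal{(b)} If $0\le s<1/4$, there is $C=C(s,T,\mathring f,f_d)$ such that for every $\lambda>0$,
\[
J_0(0)-C\lambda^{-1/3}\le\inf_\VV J_\lambda\le J_0(0).
\]
\end{corollary}

\begin{proof}
Let $H\in\VV$ and $0\le\vartheta<1$. Theorem~\ref{FREE} with $H_0=\vartheta H$ provides fields $B_n$ with $\|B_n-\vartheta H\|_{-s}\to0$ and
\[
J_\lambda(B_n)\to J_0(H)+\tfrac\lambda2\vartheta^2\|H\|_{-s}^2 .
\]
The choice $\vartheta=0$ gives the first claim of (a), and $\vartheta$ close to one gives the second.

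For $s<1/4$, Theorem~\ref{CONT}(b) with $H=0$ yields $J_\lambda(B)\ge J_0(0)-C\|B\|_{-s}^{1/2}+\frac\lambda2\|B\|_{-s}^2$. Minimizing the right-hand side over $\|B\|_{-s}$ proves the lower bound in (b). The upper bound is the value at $B=0$.
\end{proof}

\end{document}
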